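\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf The Multivariate Yitzhaki Theorem by Capping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear regression coefficient equals a weighted integral of the slope of the conditional expectation function, plus a bias that appears when the variable of interest depends nonlinearly on the controls. This is the multivariate Yitzhaki theorem of Kunievsky (2025). Existing proofs of such formulas either integrate by parts, which leaves boundary terms, or exchange two integrals, which requires an integrability condition on the slope. This paper gives a proof that does neither. Capping the variable of interest produces an explicit antiderivative of the weighted slope, and dominated convergence removes the caps if they are placed where the conditional expectation is nearly smallest in absolute value. The argument needs no density and no tail condition on the slope, and it covers conditionally convergent integrals.
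\end{abstract}

\section{Introduction}

Applied researchers often read a regression coefficient as an average slope. A regression of earnings on schooling and family background, for example, is taken to summarize the return to schooling even when that return varies from one person to the next. This reading rests on a theorem that says which slopes are averaged, with what weights, and what else enters the coefficient. \citet[Proposition 1]{Kunievsky} states such a theorem for a regression with controls, assuming second moments and a differentiable conditional expectation function.

This paper gives a simpler proof of that theorem. We cap the variable of interest from below and above, and follow its covariance with the capped conditional expectation as the upper cap rises. The covariance starts at zero. Only observations above the cap respond when the cap moves, so its rate of change is exactly the weighted slope in the theorem. Along suitable caps it tends to the uncapped covariance. The analytic input is dominated convergence and one application of the fundamental theorem of calculus.

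The formula has a long history. The univariate regression result is due to \citet{Yitzhaki}. It is a case of the covariance identity of \citet{Hoeffding} and \citet{Cuadras}, and its weight is the zero-bias density of \citet{GR}. \citet{AK} allow saturated controls and a discrete treatment. \citet{GP} treat a continuous treatment with bounded support, and \citet{Ishimaru} allows unbounded support under a moment condition on the total variation of the conditional expectation. Two methods of proof are in use. One is integration by parts against a density, which \citet{Kunievsky} follows. The other writes the conditional expectation as the integral of its derivative and applies Fubini's theorem, as in \citet{Stein}, \citet{GP} and, recently, \citet[Lemma 2.1]{LP}.

The closest work is \citet[Proposition 1 and Section 6]{KPM}, who cover continuous, discrete and mixed regressors with unbounded support. They assume local absolute continuity in place of differentiability, and they require the weighted slope to be absolutely integrable. They also observe that the total weight of an interval is the slope from regressing the capped regressor on the regressor. That is our capping identity for a linear conditional expectation. Differentiating an expectation with respect to a cap, and passing to infinity along a well-chosen sequence, are both familiar devices. Our contribution is the choice of caps and the resulting proof, which to our knowledge are new. The regression algebra is that of \citet{FW} and \citet{Lovell}, with the residual split as in \citet{Kunievsky}.

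\section{The Univariate Case}

Let $T$ take values in an open interval $I$, which may be the whole line. For $a\le b$ in $I$, the capped variable is
\[
T_{a,b}=\max\{a,\min\{T,b\}\}.
\]
We say that $\int_I f$ \emph{exists} if $f$ is Lebesgue integrable on each $[a,b]\subset I$ and $\int_a^b f$ has a limit, finite or not, as $a$ and $b$ tend to the ends of $I$. This includes Lebesgue integrable functions on $I$ and improper Riemann integrals.

\begin{lemma}[Capping]\label{lem}
Let $m:I\to\mathbb R$ be differentiable, and let $V$ be an integrable random variable with $\E[V]=0$ and $\E|V m(T)|<\infty$. Put
\[
G(a,b)=\E[V m(T_{a,b})],\qquad W(t)=\E[V\ind\{T>t\}].
\]
\begin{enumerate}
\item[(i)] The function $t\mapsto G(a,t)$ is continuous, vanishes at $t=a$, and has derivative $m'(t)W(t)$ at every $t>a$ with $\pr(T=t)=0$.
\item[(ii)] There are caps $a_n,b_n$, depending only on $m$ and tending to the ends of $I$, such that $G(a_n,b_n)\to\E[Vm(T)]$.
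\end{enumerate}
Consequently, whenever the integral exists,
\begin{equation}\label{uni}
\E[Vm(T)]=\int_I m'(t)W(t)\,dt.
\end{equation}
\end{lemma}

The proof is in the Appendix. Part (ii) rests on the fact that $|m|$ is bounded below, so on every tail of $I$ it comes within $1$ of its infimum. Capping at such a point cannot raise $|m(T)|$ by more than $1$, however irregular $m$ is. Yitzhaki's formula is \eqref{uni} with $V=T-\E[T]$ and $m(t)=\E[Y\mid T=t]$, divided by $\var(T)$.

We use the fundamental theorem of calculus in the following textbook form (\citealp[Section 6.3]{Cohn}; \citealp{Koliha}).
\begin{quote}
(FTC) If $F$ is continuous on $[a,b]$, $f$ is Lebesgue integrable on $[a,b]$, and $F'=f$ at all but countably many points, then $\int_a^b f=F(b)-F(a)$.
\end{quote}
When $m'$ is continuous and $T$ has no atoms, the version from elementary calculus is enough.

\section{Multivariate Regression}

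Consider the population regressions
\[
Y=T\beta+X\gamma+\epsilon,\qquad T=X\pi+R,
\]
where the row vector of controls $X$ includes a constant. As usual, $\E[R^2]>0$, since otherwise $\beta$ is not defined. Write
\[
m(t,x)=\E[Y\mid T=t,X=x],\qquad \mu(X)=\E[T\mid X],\qquad \Delta(X)=\mu(X)-X\pi.
\]

\subsection{The Decomposition of the Regression Coefficient}

\begin{prop}[Multivariate Yitzhaki Theorem; \citealp{Kunievsky}]\label{main}
Let $Y$, $T$ and $X$ have finite second moments. Suppose that, for almost every $x$, the function $m(\cdot,x)$ is differentiable on an open interval $I_x$ with $\pr(T\in I_x\mid X=x)=1$. Define
\begin{gather*}
D=\var(T-\mu(X))+\var(\Delta(X))=\E[\var(T\mid X)]+\var(\Delta(X)),\\
\omega_{OLS}(t,x)=\frac{\E[T-\mu(X)\mid T>t,X=x]\;\pr(T>t\mid X=x)}{D}.
\end{gather*}
Then $\omega_{OLS}\ge0$, and
\begin{align}
\beta&=\frac{\cov(Y,T-\mu(X))}{D}+\frac{\cov(Y,\Delta(X))}{D}\label{first}\\[4pt]
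&=\underbrace{\E\bigg[\int_{I_X}\partial_t m(t,X)\,\omega_{OLS}(t,X)\,dt\bigg]}_{\text{weighted effect of }T}
+\underbrace{\frac{\cov(Y,\Delta(X))}{D}}_{\text{misspecification bias}},\label{second}
\end{align}
where \eqref{second} holds whenever its inner integral exists almost surely.\footnote{The weight is read as zero when $\pr(T>t\mid X=x)=0$, and it vanishes outside $I_x$. The original statement is the case $I_x=\mathbb R$. Smaller intervals accommodate functions such as $\log t$.}
\end{prop}

The proof, given in the Appendix, obtains \eqref{first} from orthogonality and applies Lemma~\ref{lem} within each cell $X=x$. The outer expectation in \eqref{second} is automatically finite.

The original statement leaves the existence of the inner integral implicit. Section~\ref{examples} shows that the other assumptions do not guarantee it, so any reading of \eqref{second} as an ordinary integral presumes it. Our proof nevertheless covers the remaining cases. Call $F$ a \emph{primitive} of $f$ if $F$ is continuous and $F'=f$ at all but countably many points.

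\begin{corollary}\label{always}
Assume only the moment and differentiability conditions of Proposition~\ref{main}. For almost every $x$, the integrand in \eqref{second} has a primitive on each $[a,b]\subset I_x$, unique up to a constant. Let $\int_a^b$ denote its increment. Then \eqref{second} holds with the inner integral read as $\lim_n\int_{a_n}^{b_n}$, where $a_n,b_n$ are the caps that Lemma~\ref{lem} assigns to $m(\cdot,x)$.
\end{corollary}

The lemma also gives the total mass of the weights, and with it the attenuation described by \citet{Kunievsky}. When $\E[\var(T\mid X)]>0$, that paper's Naive Regression-Weighted Effect (NRWE) is the first term of \eqref{second} with $D$ replaced by $\E[\var(T\mid X)]$.\footnote{The displayed definition there centers $T$ at $\E[T]$. Its stated normalization requires centering at $\E[T\mid X]$, as we do here.}

\begin{corollary}\label{mass}
In the setting of Proposition~\ref{main}, the weights have total mass
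\[
\lambda=\E\bigg[\int_{I_X}\omega_{OLS}(t,X)\,dt\bigg]=\frac{\E[\var(T\mid X)]}{D}\le1.
\]
If $\lambda>0$, then $\beta=\lambda\cdot\mathrm{NRWE}+\cov(Y,\Delta(X))/D$. In particular, $\beta=\mathrm{NRWE}$ when $\mu$ is linear.
\end{corollary}

\subsection{Why Capping Simplifies the Proof}

Integration by parts against the conditional density produces the term $m(b)W(b)-m(a)W(a)$, whose limit must then be found. The proof in \citet{Kunievsky} omits this term, but it can be unbounded under the stated assumptions. With capping there is no density to introduce and no separate term to estimate, because
\[
G(a,b)=\E[Vm(T)\ind\{a<T\le b\}]+m(b)W(b)-m(a)W(a).
\]
The boundary terms are already inside a single expectation, and one pointwise inequality controls the whole of it.

The Fubini argument writes $m(T)-m(t_0)=\int_{t_0}^T m'$ for a base point $t_0$, checks absolute integrability on the product space, exchanges the integrals, and recombines the two sides of $t_0$. Capping has no base point, no double integral and no integrability check on $m'$. If absolute convergence is assumed, the Fubini argument is also brief, and our saving is in tools more than in lines. The theorem does not make that assumption, however. To reach a conditionally convergent integral, the Fubini argument needs a truncation and a tail estimate on top of the exchange. Capping treats both kinds of convergence at once.

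The one tool that all three proofs share is the fundamental theorem of calculus. Some form of it is unavoidable: if $T$ is uniform on $\{a,b\}$ and $V=T-\E[T]$, then \eqref{uni} reduces to $m(b)-m(a)=\int_a^b m'$.

\subsection{Illustration}\label{examples}

Two examples show that these distinctions matter. In both, $X=1$, $T$ is exponential with mean one, and $Y=m(T)$. Then $\Delta=0$, $D=1$ and $\omega_{OLS}(t)=W(t)=te^{-t}$ on $I=(0,\infty)$.

First take $m(t)=\sin(e^t)$, which is smooth and bounded. Substituting $u=e^t$ gives
\[
\int_0^\infty m'(t)W(t)\,dt=\int_0^\infty t\cos(e^t)\,dt=\int_1^\infty\frac{\log u}{u}\cos u\,du.
\]
This converges by Dirichlet's test, so it equals $\beta$ by Proposition~\ref{main}. It does not converge absolutely, so the results that assume an absolutely integrable weighted slope do not apply.

Next let $\psi:\mathbb R\to[0,1]$ be smooth, zero outside $(-1,1)$ and nondecreasing on $[-1,0]$, with $\psi(0)=1$. Take
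\[
m(t)=\sum_{k\ge2}e^{k}\,\psi\big(e^{2k}(t-k)\big).
\]
The summands have disjoint supports, $m$ is smooth, and $\E[Y^2]\le\sum_k 2e^{1-k}<\infty$. The moment and differentiability assumptions therefore hold. Yet the boundary term $m(k)W(k)=k$ is unbounded. Since $W$ decreases on $[1,\infty)$, we also have
\[
\int_{k-e^{-2k}}^{k}m'(t)W(t)\,dt\ge m(k)W(k)=k,
\]
so the partial integrals have no finite limit. They have no infinite limit either, because they tend to $\beta$ along the caps of Lemma~\ref{lem}. Here the ordinary integral does not exist, and Corollary~\ref{always} still recovers the coefficient.

\section{Conclusion}

The weighted slope in Yitzhaki's formula is the rate at which a covariance changes as a cap on the regressor is raised. This observation reduces the multivariate theorem to one derivative and one limit, for continuous, discrete and mixed regressors alike. A researcher with finite second moments and a differentiable conditional expectation has no boundary condition to verify: if the weighted integral exists, the decomposition holds.

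\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}

\emph{(i) Raising the cap.} Since $m$ is bounded on $[a,b]$, $G$ is finite, and $G(a,a)=m(a)\E[V]=0$. Fix $t\ge a$ in $I$. Because $m'(t)$ exists, there is a constant $C$ with $|m(u)-m(t)|\le C|u-t|$ for $u$ near $t$. For $s\ge a$ near $t$, the values $T_{a,s}$ and $T_{a,t}$ either coincide or both lie between $s$ and $t$. Hence
\[
|m(T_{a,s})-m(T_{a,t})|\le 2C|s-t|,
\]
and $G(a,\cdot)$ is continuous at $t$. Now let $t>a$ and $\pr(T=t)=0$. As $s\to t$, the value $T_{a,s}$ eventually equals $s$ if $T>t$, and eventually equals $T_{a,t}$ if $T<t$. Dominated convergence, with bound $2C|V|$, gives
\[
\frac{G(a,s)-G(a,t)}{s-t}\longrightarrow\E[V\,m'(t)\ind\{T>t\}]=m'(t)W(t).
\]

\emph{(ii) Removing the caps.} Let $c_n\in I$ tend to the right end of $I$. Choose $b_n\in I\cap[c_n,\infty)$ at which $|m|$ is within $1$ of its infimum over that set. Then $|m(b_n)|\le1+|m(T)|$ whenever $T>b_n$. Choose $a_n$ in the same way at the left end. For large $n$ we have $a_n<b_n$ and
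\[
|m(T_{a_n,b_n})|\le1+|m(T)|.
\]
Since $T_{a_n,b_n}$ eventually equals $T$, dominated convergence gives $G(a_n,b_n)\to\E[Vm(T)]$.

Finally, suppose the integral in \eqref{uni} exists. As $T$ has at most countably many atoms, (i) and (FTC) give $G(a_n,b_n)=\int_{a_n}^{b_n}m'(t)W(t)\,dt$. Letting $n\to\infty$ proves \eqref{uni}. \qed

\subsection{Proof of Proposition \ref{main}}

Put $V=T-\mu(X)$, so that $R=V+\Delta(X)$. Since $\E[V\mid X]=0$ and $\E[R]=0$, the two summands are orthogonal and have mean zero. Thus $\E[R^2]=D$, and the two expressions for $D$ agree because $\E[V^2\mid X]=\var(T\mid X)$. The residual $R$ is orthogonal to $X$ and $\epsilon$. Multiplying $Y=R\beta+X(\pi\beta+\gamma)+\epsilon$ by $R$ and taking expectations therefore gives
\[
\beta D=\E[YR]=\cov(Y,V)+\cov(Y,\Delta(X)),
\]
which is \eqref{first}.

Write $\E_x$ for expectation under the conditional law given $X=x$. The product $Vm(T,X)$ is integrable, as both factors are square integrable. So for almost every $x$, Lemma~\ref{lem} applies to $m(\cdot,x)$ under $\E_x$, with
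\[
W(t)=D\,\omega_{OLS}(t,x)=\E_x\big[V\big(\ind\{T>t\}-\ind\{\mu(x)>t\}\big)\big]\ge0.
\]
The second equality uses $\E_x[V]=0$. The inequality holds because the two factors never have opposite signs. By \eqref{uni} and iterated expectations,
\begin{equation}\label{cell}
\int_{I_x}\partial_t m(t,x)\,\omega_{OLS}(t,x)\,dt=\frac{\E_x[Vm(T,x)]}{D}=\frac{\E_x[VY]}{D}.
\end{equation}
The right side is an integrable function of $x$ with mean $\cov(Y,V)/D$. Averaging \eqref{cell} over $x$ turns \eqref{first} into \eqref{second}. \qed

\subsection{Proof of Corollary \ref{always}}

Apply Lemma~\ref{lem} under $\E_x$ as above. By (i), $G(a,\cdot)/D$ is a primitive of the integrand on $[a,b]$, with increment $G(a,b)/D$. Two primitives differ by a constant, by (FTC) with $f=0$. By (ii), the increments over $[a_n,b_n]$ tend to $\E_x[VY]/D$. So \eqref{cell} holds in the stated sense, and we average over $x$ as before. The limit is measurable in $x$ however the caps are chosen. \qed

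\subsection{Proof of Corollary \ref{mass}}

Apply \eqref{uni} under $\E_x$ with the identity function in place of $m$. The integral exists because $W$ is measurable, bounded and nonnegative. This gives
\[
\int_{I_x}\omega_{OLS}(t,x)\,dt=\frac{\E_x[VT]}{D}=\frac{\var(T\mid X=x)}{D},
\]
and averaging over $x$ gives $\lambda$. By definition, the first term of \eqref{second} is $\lambda\cdot\mathrm{NRWE}$. If $\mu$ is linear, then $\Delta(X)=0$ almost surely, so $\lambda=1$ and the bias vanishes. \qed

\end{document}
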